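# Evolving Fast/Slow Samplers: The Landscape of Distribution-Independent Monotone Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Valiant's model of evolution, a hypothesis is improved by random mutation and selection, starting from an arbitrary point. Under the quadratic loss this model is as powerful as statistical query (SQ) learning, but the known simulations let the loss increase along the way. Feldman (2009) removed the increases for a fixed input distribution and left the distribution-independent case open. We settle it: every efficiently SQ-learnable class is monotonically evolvable, in polynomial time and distribution-independently. We also study the stronger requirement that the landscape have no sub-optimal local minima or plateaus. Every such class has a landscape of this kind, provided that the mutator may approximate a partition function. Assuming indistinguishability obfuscation and injective one-way functions, this proviso cannot be dropped. The constructions build on the fast/slow mixtures that Caramanis, Fotakis, Kalavasis, Kontonis and Tzamos introduced for policy gradient in combinatorial optimization.

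## 1 Introduction

Valiant [Val09] modeled evolution as a restricted form of learning. A mutator that never sees data proposes variants of the current hypothesis, and a fixed selection rule compares their empirical losses. Feldman [Fel08, Fel09] showed that this process can simulate statistical query algorithms. His simulations rely on selection tolerating harmful mutations: from an arbitrary starting point, they may first give up performance in order to reach a clean state.

An algorithm that never does this is called *monotone*. Feldman [Fel12] proved that every class that is SQ-learnable over a fixed, known distribution evolves monotonically under the quadratic loss. He left open the extension to unknown distributions [Fel12, Section 1.3], and obtained it for conjunctions and later for large-margin halfspaces [Fel11].

Since the search procedure is fixed, this is a problem of landscape design. Caramanis et al. [CFK+23] solved such a problem for policy gradient. They mix a *fast* sampler, which is responsible for the loss, with a rarely used and nearly uniform *slow* sampler, whose spread keeps the training signal alive. An entropy term keeps the parameters of their exponential family bounded. We adapt these two ideas to evolution.

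### 1.1 Our Framework

We use the model of [Fel11, Section 2.4]. A *learning problem* is a set of pairs $(f,D)$, where $f:X\to\{\pm1\}$ and $D$ is a distribution on $X\subseteq\{0,1\}^n$. Learning a class $\mathcal C$ *distribution-independently* means allowing all pairs with $f\in\mathcal C$.

A representation $r$ describes a possibly randomized hypothesis $h_r$ with values in $[-1,1]$. Its loss is
$$L(r)=\mathbf E\,(f(x)-h_r(x))^2\in[0,4],$$
where the expectation is over $x\sim D$ and the coins of $h_r$. The usual "performance" is $1-L/2$. We work on the loss scale and take $\epsilon\le 1/2$.

**Definition 1 (Mutation and Selection).** An *evolution algorithm* consists of a set $R$ of representations, which does not depend on $\epsilon$, and a randomized mutator $M(r,\epsilon)\in R$. One generation, with pool size $p$, sample size $s$ and tolerance $t$, proceeds as follows.

1. Draw a pool of $p$ candidates from $M(r,\epsilon)$.
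2. For $r$ and each distinct candidate, compute one empirical loss $\widehat L$ on $s$ fresh examples.
3. Call $r'$ *beneficial* if $\widehat L(r')\le\widehat L(r)-t$, and *neutral* if $|\widehat L(r')-\widehat L(r)|<t$.
4. Choose a beneficial candidate, or a neutral one if none is beneficial, in proportion to its frequency in the pool. If there is neither, the run fails.

The algorithm is *polynomial-time* if $h_r$ runs in time $\mathrm{poly}(n,|r|)$, the mutator runs in time $\mathrm{poly}(n,1/\epsilon,|r|)$ and lengthens $r$ by at most $\mathrm{poly}(n,1/\epsilon)$, and $R$ has an element of length $\mathrm{poly}(n)$.

**Definition 2 (Monotone, Strictly Monotone and Benign).** The algorithm *evolves* a problem if there are $p,s,1/t,g\le\mathrm{poly}(n,1/\epsilon)$ such that, for every pair $(f,D)$ and **every** $r_0\in R$, the run $r_0,r_1,\dots$ has $L(r_g)\le\epsilon$ with probability at least $1-\epsilon$.

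1. It is **monotone** if, with probability at least $1-\epsilon$, $L(r_i)\le L(r_0)$ for all $i\le g$.
2. It is **strictly monotone** [KVV10] if, with probability at least $1-\epsilon$, each generation that starts with loss above $\epsilon$ lowers the loss by $1/\mathrm{poly}(n,1/\epsilon)$.
3. It is **benign** if, for some $\theta=1/\mathrm{poly}(n,1/\epsilon)$, every pair $(f,D)$ and every $r\in R$ with $L(r)>\epsilon$ satisfy
$$\Pr_{r'\sim M(r,\epsilon)}[L(r')\le L(r)-\theta]\ge\theta .$$

A problem has a benign algorithm exactly when it has a strictly monotone one (Lemma 2).

Let $P$ be the law of $(x,f(x))$, and write $P(q)$ for the mean of $q$ under $P$. A *statistical query* $q(x,y)\in[-1,1]$ is answered by any value within $\tau$ of $P(q)$ [Kea98]. A problem is *efficiently SQ-learnable* if a polynomial-time algorithm, whose queries are circuits and whose tolerance is inverse polynomial, outputs a Boolean circuit of error at most $\epsilon$ with probability at least $2/3$.

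**Remark 1.** Three relaxations are known to be achievable. One may fix the distribution [Fel12], prescribe the starting point [Fel08, Fel09], or allow the loss to rise by $\epsilon$ (shown for correlational queries in [KVV10]).

**Question 1.** *Is every class that is efficiently SQ-learnable distribution-independently also monotonically evolvable distribution-independently? Is it strictly monotonically evolvable?*

### 1.2 Our Results

**Our Contributions.**

- The first part of Question 1 has a positive answer, with no assumptions.
- The second part has a positive answer as far as pool size, samples, generations and hypothesis size are concerned.
- Under cryptographic assumptions, the second part has a negative answer for polynomial-time mutators.

**Theorem 1 (Monotone Evolution).** *Every efficiently SQ-learnable problem is evolved by a polynomial-time monotone algorithm. With probability at least $1-\epsilon$, the loss does not increase in any generation.*

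Evolvability implies SQ learnability [Val09, Fel09], so monotonicity does not reduce the power of the model.

**Theorem 2 (Benign Landscapes).** *Every efficiently SQ-learnable problem has a benign evolution algorithm that is polynomial-time, except that its mutator calls an oracle. Given a polynomially bounded circuit $G$, the oracle returns $\ln\sum_z e^{G(z)}$ to inverse polynomial accuracy. The hypotheses do not use the oracle.*

Approximate counting lies in the polynomial hierarchy [Sto83], so the oracle can be removed if $\mathrm P=\mathrm{NP}$. Some complexity assumption is therefore necessary for the next result.

**Theorem 3 (Computational Barrier).** *Assume that indistinguishability obfuscation and injective one-way functions exist, secure against polynomial-size circuits. Then there is a class, over a domain $X\subseteq\{0,1\}^n$, that is efficiently SQ-learnable distribution-independently but has no polynomial-time benign algorithm, even for $\epsilon=1/2$.*

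**Remark 2 (Scope).** Theorems 1 and 2 use randomized hypotheses, which the model allows. Theorem 1 also uses the freedom to choose the sample size. It takes $s=1$, and the noise in selection is what carries information. Theorem 2 uses accurate loss estimates. Theorem 3 does not depend on the selection rule. Its domain is not claimed to be efficiently recognizable.

### 1.3 Related Work

**Monotone Evolution.** Table 1 of [Fel11] summarizes the general simulations. Each of them either fixes the distribution or is not monotone. P. Valiant [PV12] gave distribution-free algorithms for real-valued linear and polynomial targets. The closest construction to ours is that of Kanade, Valiant and Vaughan [KVV10]. They also mix a main hypothesis with a low-weight component that repeatedly simulates a query algorithm. Restarting their simulation can raise the loss, which is why they obtain only approximate monotonicity.

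**Models of the Data.** Running an SQ algorithm against a guess, in order to find a query that refutes the guess, is the method of [Fel12]. Keeping the guess as a Gibbs distribution over examples comes from [HR10, Fel17]. Those algorithms start from the uniform distribution, whereas ours must improve from every state. That one bit per example suffices to answer statistical queries goes back to [BD98].

**Cryptographic Barriers.** Theorem 3 uses punctured programs [SW14]. Its hidden threshold follows constructions for traitor tracing [BZ14, KMUZ16], and its sequence of keys is related to [Blu94]. Indistinguishability obfuscation is constructed from well-studied assumptions in [JLS21].

## 2 Learning Applications

**Classes Without a Margin.** Halfspaces over $\{0,1\}^n$ with arbitrary weights are efficiently SQ-learnable [BFKV98]. Hence so are polynomial threshold functions of constant degree and decision lists of constant width. Theorem 1 applies to all of them, and needs no linear representation or margin.

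**Gradient Methods.** Consider a polynomial-time sampler with polynomially many unconstrained parameters. Suppose that its loss is polynomially smooth and has gradient norm at least $1/\mathrm{poly}(n)$ wherever $L>1/2$. A small step along a random signed coordinate is then a benign mutator. So the class of Theorem 3 has no such model that works for all targets and distributions. In contrast, gradient descent from a designed initialization can simulate any SQ algorithm [AKM+21].

## 3 Fitness Landscape

**Fast/Slow Mixtures as Hypotheses.** Our hypotheses have three parts: a Boolean circuit $b$, a *temperature* $\kappa\in\{1/4,1/8,\dots\}$, and a slow sampler. Put $\beta=\kappa^2/32$. On input $x$, the hypothesis outputs
$$\begin{cases}(1-\kappa)\,b(x)&\text{with probability }1-\beta\quad\text{(fast)},\\ \text{a draw from the slow sampler}&\text{with probability }\beta\quad\text{(slow)}.\end{cases}\tag{1}$$

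**Obstacle I: Stale Memory.** Earlier simulations read the answer to a query from a change in the loss. An arbitrary starting point may contain a useless transcript that happens to lower the loss. Erasing it is then harmful.

**Solution I: Free Queries via the Spread of the Slow Sampler.** The quadratic loss depends only on the first two moments of the output. A slow sampler spread over five values leaves two further degrees of freedom, and we write a query into them. The loss stays exactly the same, while the probability of surviving selection changes linearly with the answer. Memory can now be erased for free. To avoid acting on a false transcript, the mutator discards almost every transcript that it completes.

**Obstacle II: Plateaus and Unbounded Parameters.** A benign landscape must reward every step. If each answered query adds a reward, the rewards accumulate without bound. If old queries are dropped, their rewards are lost.

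**Solution II: Forgetting via Entropy.** We store queries as the features of an exponential family over labeled examples, and make the loss of the slow sampler affine in the log-likelihood. The likelihood gradient has correlation at most the entropy, hence at most $n+1$, with the current parameter. So a long list always contains a feature that is cheap to drop.

**Obstacle III: The Normalizer.** This obstacle cannot be removed. Think of an example as a long table, whose first $j$ entries are shared by all examples and whose other entries are random. The label depends on entries $j$ and $j+1$. An SQ learner finds $j$ by binary search, but a single example does not reveal it. Extending the shared prefix by a random amount preserves the expected second moment of a hypothesis and makes the label unpredictable again. A benign mutator would thus have to lower the second moment indefinitely. Obfuscation lets us fit such tables into $n$ bits.

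## 4 A Monotone Sampler and a Benign Sampler

Fix $\delta=\epsilon/20$, and let $\kappa_*$ be the largest power of two that is at most $\delta^3/3$. A hypothesis is *warm* if $\kappa\ge\kappa_*$ and *cold* otherwise. Write $e=\Pr[b(x)\ne f(x)]$.

**Changing the Temperature.** Since $R$ does not depend on $\epsilon$, a run may start at any temperature. The following bounds hold for arbitrary slow samplers, which may change along with $\kappa$.

**Lemma 1 (Temperature Ladder).** *The hypothesis (1) satisfies $|L-4(1-\kappa)e-\kappa^2|\le\kappa^2/8$. Moreover:*

1. *If $e\le\kappa/8$, halving $\kappa$ lowers the loss by at least $\kappa^2/4$.*
2. *If the hypothesis is cold and $e\ge\kappa_*$, raising $\kappa$ to $\kappa_*$ lowers the loss by at least $\kappa_*^2$.*
3. *If it is cold and $L>\epsilon$, then $e\ge\epsilon/5$.*

**Free Queries.** Index vectors by $j=-2,\dots,2$, and let
$$\pi=\tfrac16(1,1,2,1,1),\qquad \nu_0=(-1,4,-6,4,-1),\qquad \nu_1=(1,-2,0,2,-1).$$
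Any query can be written as $q(x,y)=q_0(x)+y\,q_1(x)$ with $|q_0|+|q_1|\le1$. The slow sampler $\pi^q$ outputs $j/4$, where $j$ has law
$$\pi+\tfrac1{24}\big(q_0(x)\nu_0+q_1(x)\nu_1\big).\tag{2}$$

A *duel* is a generation with $s=1$, $p=3$ and $t=\kappa_*^2/2$ whose pool consists of two copies of the parent and one challenger. The challenger wins with probability $1$ if it is beneficial, $1/3$ if it is neutral, and $0$ otherwise.

**Proposition 1 (Free Queries).** *Fix $b$ and $\kappa$. The loss of $(b,\kappa,\pi^q)$ does not depend on $q$. It wins a duel against the parent $(b,\kappa,\pi)$ with probability $a_0+\beta^2P(q)/144$, where $a_0$ does not depend on $q$.*

**Forgetting.** Let $Z=\{0,1\}^n\times\{\pm1\}$. For $G:Z\to\mathbb R$, define
$$A(G)=\ln\sum_{z\in Z}\exp G(z),\qquad P_G(z)=\exp(G(z)-A(G)),\qquad \Lambda(G)=A(G)-P(G).$$
Thus $\Lambda(G)$ is the expected negative log-likelihood of $P_G$.

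**Proposition 2 (Feature Swap).** *Let $\eta=\tau/16$, $N=\lceil64(n+1)/\tau^2\rceil$ and $G=\eta\sum_{j=1}^Nq_j$, where $q_j:Z\to[-1,1]$. If $q:Z\to[-1,1]$ satisfies $P(q)-P_G(q)\ge\tau/2$, then for some $j$,*
$$\Lambda\big(G+\eta(q-q_j)\big)\le\Lambda(G)-\tau^2/128 .$$

Appendix B derives Theorem 1 from Proposition 1, and Appendix C derives Theorem 2 from Proposition 2. Appendix D proves Theorem 3.

## 5 Conclusion

Under the quadratic loss, evolution with randomized hypotheses reaches everything that is SQ-learnable without ever losing performance. It can also improve in every generation, but finding the required mutations may be computationally hard. One case lies between our results.

**Open Question 1.** *Does Theorem 1 remain true if the sample size must be so large that all empirical losses are accurate to well within the tolerance?*

## References

- [AKM+21] E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS 2021.
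- [BD98] S. Ben-David, E. Dichterman. Learning with restricted focus of attention. JCSS, 1998.
- [BFKV98] A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. Algorithmica, 1998.
- [Blu94] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. SICOMP, 1994.
- [BZ14] D. Boneh, M. Zhandry. Multiparty key exchange, efficient traitor tracing, and more from indistinguishability obfuscation. CRYPTO 2014.
- [CFK+23] C. Caramanis, D. Fotakis, A. Kalavasis, V. Kontonis, C. Tzamos. Optimizing solution-samplers for combinatorial problems: the landscape of policy-gradient methods. NeurIPS 2023.
- [Fel08] V. Feldman. Evolvability from learning algorithms. STOC 2008.
- [Fel09] V. Feldman. Robustness of evolvability. COLT 2009.
- [Fel11] V. Feldman. Distribution-independent evolvability of linear threshold functions. COLT 2011. arXiv:1103.4904.
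- [Fel12] V. Feldman. A complete characterization of statistical query learning with applications to evolvability. FOCS 2009; JCSS, 2012. arXiv:1002.3183.
- [Fel17] V. Feldman. A general characterization of the statistical query complexity. COLT 2017.
- [HR10] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
- [JLS21] A. Jain, H. Lin, A. Sahai. Indistinguishability obfuscation from well-founded assumptions. STOC 2021.
- [Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.
- [KMUZ16] L. Kowalczyk, T. Malkin, J. Ullman, M. Zhandry. Strong hardness of privacy from weak traitor tracing. TCC 2016.
- [KVV10] V. Kanade, L. Valiant, J. Wortman Vaughan. Evolution with drifting targets. COLT 2010. arXiv:1005.3566.
- [PV12] P. Valiant. Distribution free evolvability of polynomial functions over all convex loss functions. ITCS 2012.
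- [Sto83] L. Stockmeyer. The complexity of approximate counting. STOC 1983.
- [SW14] A. Sahai, B. Waters. How to use indistinguishability obfuscation: deniable encryption, and more. STOC 2014.
- [Val09] L. Valiant. Evolvability. JACM, 2009.

## A Preliminaries and Notation

Symbols introduced in an appendix are local to it. Algorithms and hypotheses may toss coins of rational bias. We clock every SQ algorithm, so that it halts and produces well-formed circuits even when its queries are answered incorrectly. Its failure probability can be made inverse polynomially small by repeating it and testing each output with one more query.

The next lemma is essentially Lemma 5 of [KVV10].

**Lemma 2.** *A strictly monotone algorithm is benign. A benign algorithm can be made both monotone and strictly monotone, with polynomial overhead.*

*Proof.* If the first generation gains $1/\mathrm{poly}$ with probability at least $1/2$, then a single draw from $M$ does so with probability at least $1/(2p)$.

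Conversely, set $t=\theta/2$, $g=\lceil16/\theta\rceil$ and $\Delta=\epsilon/(4g)$. The new mutator calls $M$ with probability $\Delta$ and otherwise returns its input. For polynomially large $p$ and $s$, Chernoff bounds give the following in all $g$ generations, except with probability $\epsilon/2$:

- Every empirical loss is within $\theta/8$ of the true loss.
- At most a $2\Delta$ fraction of the pool differs from the parent.
- If the parent has loss above $\epsilon$, the pool contains a candidate that gains $\theta$.

A candidate that gains $\theta$ is then beneficial, and every beneficial candidate gains at least $\theta/4$. If none is beneficial, the parent survives with probability at least $1-2\Delta$. The claim follows from $2\Delta g=\epsilon/2$ and $L\le4$. ∎

*Proof of Lemma 1.* The fast component has loss
$$\phi(\kappa)=(1-e)\kappa^2+e(2-\kappa)^2=4(1-\kappa)e+\kappa^2 .$$
Both components have loss in $[0,4]$, so $|L-\phi(\kappa)|\le4\beta=\kappa^2/8$.

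For Item 1, $\phi(\kappa)-\phi(\kappa/2)=\frac34\kappa^2-2\kappa e\ge\kappa^2/2$, and the two error terms total at most $\frac5{32}\kappa^2$.

For Item 2, we have $\kappa\le\kappa_*/2$, so
$$\phi(\kappa)-\phi(\kappa_*)=(\kappa_*-\kappa)(4e-\kappa_*-\kappa)\ge\tfrac54\kappa_*^2 .$$
The error terms total at most $\frac5{32}\kappa_*^2$.

Item 3 follows from $L\le4e+\frac98\kappa^2\le 4e+\epsilon/5$. ∎

## B The Proof of Theorem 1

### B.1 The Proof of Proposition 1

Both $\nu_0$ and $\nu_1$ are orthogonal to the vectors $(1)_j$, $(j)_j$ and $(j^2)_j$. The entries of (2) are nonnegative because $|q_0|+|q_1|\le1$. So (2) is a probability law with the same first two moments as $\pi$, and the loss does not depend on $q$.

On one example $(x,y)$, a fast output has loss $\kappa^2\le1/16$ or $(2-\kappa)^2\ge49/16$. A slow output has loss $(1-yj/4)^2\in[1/4,9/4]$. Distinct values among these differ by more than $t$. Hence the outcome of the duel depends on the challenger's slow value only if both hypotheses use their slow components. This has probability $\beta^2$.

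In that event the parent's value of $yj$ has law $\pi$, since $\pi$ is symmetric. A challenger with $yj=i$ wins with probability $\Psi_i=\sum_{i'<i}\pi_{i'}+\pi_i/3$. Explicitly,
$$\Psi=\tfrac1{18}(1,4,8,13,16),\qquad \nu_0\cdot\Psi=\nu_1\cdot\Psi=\tfrac16 .$$
Since $\nu_0$ is even and $\nu_1$ is odd, the challenger's value of $yj$ has law $\pi+(q_0(x)\nu_0+yq_1(x)\nu_1)/24$. It therefore wins with probability $\pi\cdot\Psi+q(x,y)/144$. Averaging over $(x,y)$ finishes the proof. ∎

We will also use that a challenger with the same $b$ and $\kappa$ as its parent wins with probability at least $1/4$. Indeed, both use their fast components with probability $(1-\beta)^2\ge3/4$. Their empirical losses are then identically distributed and independent, so the challenger wins with probability at least $1/3$.

### B.2 The Mutator

A *probe* of $q$ returns a fresh random sign with mean $\gamma P(q)$. Here $\gamma$ is unknown, is the same for all probes, and is at least $\gamma_0=(\kappa_*^2/32)^2/144$.

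Probes simulate an SQ algorithm. Probing $0$ gives a fair coin. Repeatedly probing $1$ and $q$ estimates $\gamma$ and $\gamma P(q)$ to within $\gamma_0\tau/4$, and the ratio of these estimates is within $\tau$ of $P(q)$.

Let $J=\lceil2/\delta^2\rceil$. We thus obtain a deterministic polynomial-time procedure that makes exactly $T=\mathrm{poly}(n,1/\epsilon)$ probes. After seeing the signs $w$, it probes $q_w$ if $|w|<T$. Otherwise it outputs a circuit $b_w$ computed from the first $T$ signs. Except with probability $\delta/J$, this circuit is *accurate*, meaning that its error is at most $\kappa_*^2/16$.

Set
$$W=(J+1)(2T+2),\qquad \Delta=\frac{\delta^2}{20W},\qquad g=2\Big\lceil\frac{5W}{2\delta\Delta}\Big\rceil,\qquad \Delta'=\frac1{2\delta^2g}\le\Delta .$$

A representation is a tuple $(b,\kappa,q,w)$. Here $q$ is a query circuit or the blank symbol $\bot$, and $w$ is any string of signs. The slow sampler is $\pi^q$, or $\pi$ if $q=\bot$. The loss depends only on $(b,\kappa)$.

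At a cold state, the mutator proposes the *reheat* $(b,\kappa_*,\bot,\emptyset)$ with probability $\Delta'$. At a warm state, it makes a proposal with probability $\Delta$, as follows.

1. If $q\ne\bot$, propose $(b,\kappa,\bot,w)$.
2. If $q=\bot$ and $|w|<T$, draw a uniform sign $\sigma$ and propose $(b,\kappa,\sigma q_w,w\sigma)$.
3. If $q=\bot$ and $|w|\ge T$, propose the *jump* $(b_w,\kappa_*/2,\bot,\emptyset)$ with probability $\delta$, and the *restart* $(b,\kappa,\bot,\emptyset)$ otherwise.

When it makes no proposal, the mutator returns its input. Selection uses $s=1$, $p=3$ and $t=\kappa_*^2/2$.

### B.3 Analysis

Some pool among the first $g$ contains two or more proposals with probability at most $3g\Delta^2\le\delta$. At this cost we analyze the process in which such generations do nothing. Every change of state, which we call a *move*, then comes from a duel. In each generation, a duel has probability in $[2\Delta,3\Delta]$ at a warm state and in $[2\Delta',3\Delta']$ at a cold state.

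**Cold states.** The reheated challenger always has empirical loss in $[\kappa_*^2,(2-\kappa_*)^2]$. If the parent is fast and correct, its empirical loss is at most $\kappa_*^2/4$, and the challenger loses. If the parent is fast and wrong, its empirical loss is at least $(2-\kappa_*/2)^2$, and the challenger wins. So the winning probability lies in $[e/2,\,e+\kappa_*]$. This has two consequences.

- The run reheats some state with $e<\kappa_*$ with probability at most $g\cdot3\Delta'\cdot2\kappa_*=3\kappa_*/\delta^2\le\delta$. Every other reheat lowers the loss, by Lemma 1.
- If $r_0$ is cold and $L(r_0)>\epsilon$, then $e\ge4\delta$. It is still cold after $g/2$ generations without having reheated with probability at most $\exp(-2\Delta'\cdot2\delta\cdot g/2)=\exp(-1/\delta)\le\delta$.

**Warm states.** All moves other than jumps preserve the loss. By Lemma 1, a warm state has loss at least $\frac78\kappa_*^2$, while a jump to an accurate circuit gives loss at most $\frac{17}{32}\kappa_*^2\le\epsilon$.

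A jump to an accurate circuit wins its duel with probability at least $1/2$. It suffices that the challenger be fast and correct and that the parent be fast. Also, under each of the three rules, a duel results in a move with probability at least $1/5$.

By Proposition 1, the sign appended by a move of type 2 equals $\sigma$ with probability
$$\frac{a_0+\sigma\beta^2P(q_w)/144}{2a_0}.$$
This is a probe of $q_w$ with $\gamma=\beta^2/(144a_0)\ge\gamma_0$, and $\gamma$ stays fixed until a jump.

Consider the first warm phase of the run. Whatever its initial memory, it makes a move of type 3 within $2T+2$ moves. We exclude four events.

- This first move of type 3 is a jump. This has probability at most $5\delta$.
- One of the next $J$ simulations, each begun with empty memory, outputs an inaccurate circuit. This has probability at most $\delta$.
- All $J$ output accurate circuits and all end in restarts. This has probability at most $(1-\delta/2)^J\le\delta$.
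- The first $W$ moves of the phase, or all of them if there are fewer, take more than $g/2$ generations. Their expected duration is at most $5W/(2\Delta)$, so this has probability at most $\delta$ by Markov's inequality.

Outside these events, the phase ends within $g/2$ generations by a jump to an accurate circuit. The new state is cold and has $e<\kappa_*$, so we have already excluded reheating it.

The excluded events have total probability at most $11\delta\le\epsilon$. Outside them the loss never increases, and if $L(r_0)>\epsilon$ the jump occurs by generation $g$. ∎

## C The Proof of Theorem 2

### C.1 The Proof of Proposition 2

The functions $G$ and $\ln P_G$ differ by a constant, and $\ln P_G\le0$. Writing $H$ for entropy, we get
$$(P-P_G)(G)=P(\ln P_G)+H(P_G)\le n+1 .$$
Hence some $j$ has $(P-P_G)(q_j)\le(n+1)/(\eta N)\le\tau/4$.

Let $U=\eta(q-q_j)$, which takes values in $[-2\eta,2\eta]$. Hoeffding's lemma gives
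$$A(G+U)-A(G)=\ln P_G(\exp U)\le P_G(U)+2\eta^2 .$$
Therefore
$$\Lambda(G+U)-\Lambda(G)\le-(P-P_G)(U)+2\eta^2\le-\frac{\eta\tau}4+2\eta^2=-\frac{\tau^2}{128}.\qquad\blacksquare$$

### C.2 The Slow Sampler

For each temperature $\kappa$, let $\mathcal A_\kappa$ be the SQ algorithm run with target error $\kappa/16$. It makes at most $m$ queries of tolerance $\tau$, where $m,1/\tau\le\mathrm{poly}(n,1/\kappa)$. Take $\eta$ and $N$ as in Proposition 2, and put
$$\xi=\tau^2/512,\qquad B=2\eta N+n+2 .$$

A representation is a tuple $(b,\kappa,q_1,\dots,q_N,a)$. The $q_j$ are query circuits, and $a$ is a rational number with $|a-A(G)|\le\xi$, where $G=\eta\sum_jq_j$. The score
$$S(x,y)=\frac{a-G(x,y)}B$$
lies in $[-1,1]$ and is computed without the oracle.

The slow sampler outputs each $\sigma\in\{\pm1\}$ with probability
$$p_\sigma=\frac13+\frac{S(x,\sigma)+3S(x,-\sigma)}{24}\in\Big[\frac16,\frac12\Big],$$
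and outputs $0$ otherwise. Its expected loss on $(x,y)$ is $1-p_y+3p_{-y}=(5+S(x,y))/3$. Thus
$$L=(1-\beta)\big(4(1-\kappa)e+\kappa^2\big)+\frac\beta3\Big(5+\frac{a-P(G)}B\Big).\tag{3}$$

### C.3 The Mutator

Whenever the temperature changes, the list is replaced by an all-zero list of the appropriate length. Whenever the list changes, $a$ is recomputed by the oracle.

At a cold state, the mutator raises $\kappa$ to $\kappa_*$.

At a warm state, it runs $\mathcal A_\kappa$ and answers each query $q$ with
$$\frac{A(G+\zeta q)-A(G)}{\zeta},\qquad\zeta=\tau/4,$$
using oracle values of accuracy $\xi$. By Jensen's inequality and Hoeffding's lemma, this answer is within $\zeta/2+2\xi/\zeta\le\tau/4$ of $P_G(q)$. The mutator then chooses uniformly among three actions.

- *Cool:* halve $\kappa$.
- *Adopt:* replace $b$ by the output of the run.
- *Swap:* replace a random $q_j$ by a random query of the run, multiplied by a random sign.

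### C.4 Analysis

Suppose that $L>\epsilon$. At a cold state, Items 2 and 3 of Lemma 1 give a gain of $\kappa_*^2$. At a warm state with $e\le\kappa/8$, cooling gains $\kappa^2/4$.

It remains to treat a warm state with $e>\kappa/8$. Consider the SQ oracle that gives the mutator's answer when that answer is within $\tau$ of $P(q)$, and gives $P(q)$ otherwise. This oracle is valid. Its run agrees with the mutator's run until the mutator first gives an invalid answer. So with probability at least $2/3$, one of the following holds for the mutator's run.

- Its output has error at most $\kappa/16$. By (3), adopting it gains at least $(1-\beta)(1-\kappa)\kappa/4\ge\kappa/8$.
- Some query has $|P(q)-P_G(q)|\ge\tau/2$. By Proposition 2, a random swap then lowers $\Lambda$ by $\tau^2/128$ with probability at least $1/(2mN)$. This lowers $a-P(G)$ by at least $\tau^2/128-2\xi=\tau^2/256$. By (3), it gains at least $\beta\tau^2/(768B)$.

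At warm states $1/\kappa\le\mathrm{poly}(1/\epsilon)$. All these gains and probabilities are therefore inverse polynomial, and the mutator runs in polynomial time given the oracle. ∎

## D The Proof of Theorem 3

### D.1 Cryptographic Tools

Let $\lambda$ be the security parameter. We write $\approx$ for indistinguishability by polynomial-size circuits and $\mathrm{negl}$ for $\lambda^{-\omega(1)}$. We use the following primitives. The last three follow from injective one-way functions by standard constructions (see, e.g., [SW14] for puncturing).

- An obfuscator $\mathcal O$. It preserves functionality, and $\mathcal O(C)\approx\mathcal O(C')$ for equivalent circuits of equal size.
- A puncturable pseudorandom function $F_K:\{0,1\}^\lambda\to\{0,1\}^{\lambda+1}$. A key punctured at $i$ evaluates $F_K$ everywhere else, and $F_K(i)$ is pseudorandom given that key.
- A pseudorandom function $H_k:\{0,1\}^\lambda\to\{0,1\}$ with keys $k\in\{0,1\}^{\lambda+1}$.
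- A non-interactive commitment that is perfectly binding and computationally hiding.

For $c=(u,c')\in\{0,1\}^\lambda\times\{0,1\}$, define $\mathrm{Dec}_k(c)=(-1)^{c'\oplus H_k(u)}$.

### D.2 The Class

A *tag* consists of an integer $2\le N<2^\lambda$ and a commitment to a key $K$. It determines the strings $k_i=F_K(i)$. A circuit $\Pi$ is *well-formed with label $y$* for this tag if, for some $1\le j<N$,
$$\Pi(i)=k_i\quad(1\le i\le j),\qquad \mathrm{Dec}_{k_{i-1}}(\Pi(i))=y\quad(j<i\le N).$$
The label is determined by $\Pi(N)$.

The domain $X$ consists of all pairs of a tag and a circuit that is well-formed for it. The circuits have a fixed size, polynomial in $\lambda$, which is specified in Section D.4. There is one concept per tag. It gives examples with that tag their label, and all other examples the label $-1$.

### D.3 The SQ Learner

Fix any concept and any distribution on $X$. Estimate $\Pr[y=1]$ to within $\epsilon/4$. If the estimate is at most $3\epsilon/4$, output $-1$. Otherwise read the target tag from the positive examples, using one query per bit. The hypothesis predicts $-1$ on all other tags. Let
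$$\mu_i(c,y)=\Pr[\text{the tag matches},\ \Pi(i)=c,\ \text{the label is }y].$$

For any $i$ and $y$, we can find a list $\mathcal L_{i,y}$ that contains every $c$ with $\mu_i(c,y)\ge\epsilon/2$, and only strings $c$ with $\mu_i(c,y)\ge\epsilon/4$. To do so, extend prefixes of $c$ one bit at a time, estimate their masses to within $\epsilon/8$, and keep those whose estimate is at least $3\epsilon/8$. At most $4/\epsilon$ prefixes survive at each length.

Call $i$ *mixed* if its two lists intersect. At position $1$ only $k_1$ occurs. At a position $i\ge2$, a string $c\ne k_i$ occurs only with the label $\mathrm{Dec}_{k_{i-1}}(c)$. So the common string at a mixed position is $k_i$. Position $N$ is never mixed.

If position $1$ is not mixed, then one of the labels has mass below $\epsilon/2$ among matching examples, and a constant prediction suffices there. Otherwise binary search finds a mixed $i$ for which $i+1$ is not mixed. This reveals $k_i$.

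On a matching example, put $c=\Pi(i+1)$. Predict $y$ if $c\in\mathcal L_{i+1,y}$, and predict $\mathrm{Dec}_{k_i}(c)$ if $c$ is in neither list. This is correct whenever $c\ne k_{i+1}$. For $c=k_{i+1}$, it errs only on labels $y$ with $c\notin\mathcal L_{i+1,y}$, and each of these has mass below $\epsilon/2$. The total error is at most $\epsilon$, and the time is $\mathrm{poly}(\lambda,1/\epsilon)$.

### D.4 Indistinguishable Distributions

Let $N$ be any polynomial in $\lambda$. Draw $K$ and its commitment once. We define two kinds of distributions on strings $(\text{tag},\mathcal O(\Pi))$. Each sample uses a fresh key $K'$, and $\Pi$ outputs zero outside $\{1,\dots,N\}$.

- **$Q_j$, for $j\le N$.** Set $\Pi(i)=k_i$ for $i\le j$, and $\Pi(i)=F_{K'}(i)$ for $i>j$.
- **$D_j$, for $j<N$.** Start from the same table and put $y=\mathrm{Dec}_{k_j}(\Pi(j+1))$. For each $i\ge j+2$, reset the last bit of $\Pi(i)$ so that $\mathrm{Dec}_{k_{i-1}}(\Pi(i))=y$.

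The distribution $D_j$ is supported on $X$. Under the concept of the chosen tag, its label is
$$y_j(x):=\mathrm{Dec}_{\Pi(j)}(\Pi(j+1)).$$
The distributions $Q_j$ are used only in the analysis. We clock and clip hypotheses so that they are defined outside $X$ as well.

A *$j$-history* $\mathcal H$ consists of polynomially many independent samples from $Q_1,\dots,Q_j$.

**Lemma 3.** *Let $j<N$ and let $\mathcal H$ be a $j$-history.*

*(a) For $j\le j'\le N$, we have $(\mathcal H,\text{one sample of }Q_j)\approx(\mathcal H,\text{one sample of }Q_{j'})$.*

*(b) For any polynomial $m$, we have $(\mathcal H,m\text{ samples of }D_j)\approx(\mathcal H,m\text{ samples of }Q_j)$.*

*Proof.* The commitment is never opened, so by hiding we may replace it with a commitment to zero. Call the samples outside $\mathcal H$ the challenges.

(a) For $i=j+1,\dots,j'$, we change entry $i$ of the challenge from $F_{K'}(i)$ to $F_K(i)$. No circuit in $\mathcal H$ uses $F_K(i)$. Puncture $K$ at $i$ in all circuits, puncture $K'$ at $i$ in the challenge, and hardwire entry $i$ of the challenge. No functionality changes, so the obfuscations are indistinguishable from the originals. Given the punctured keys, both possible hardwired values are indistinguishable from uniform. We exchange them and undo the puncturing.

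(b) For $i=j+2,\dots,N$, we change entry $i$ of every challenge to the unmodified value $F_{K'}(i)$. Since $i-1>j$, the string $k_{i-1}$ is used only in these entries. Puncture $K$ at $i-1$ in all circuits, puncture each challenge key at $i$, and hardwire these entries. The labels can still be computed from the punctured keys.

Now replace $k_{i-1}$ and the values $F_{K'}(i)$ by independent uniform strings. Each hardwired entry consists of a uniform $u$ and a label bit masked by $H_{k_{i-1}}(u)$. The strings $u$ are distinct except with negligible probability. By the security of $H$, the entries are jointly indistinguishable from uniform. We replace them by the values $F_{K'}(i)$ and undo the puncturing.

Both parts use polynomially many hybrids. Each intermediate circuit contains only a constant number of keys, indices and hardwired entries. Its size is therefore bounded by one fixed polynomial in $\lambda$, independent of $N$ and of the number of samples. We pad all circuits to this size before obfuscating, which fixes the circuit size in the definition of $X$. ∎

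Write $L_j(r)$ for the loss of $r$ under $D_j$, and let $V_j(r)=\mathbf E_{x\sim Q_j}h_r(x)^2\in[0,1]$. Both depend on the random tag.

**Lemma 4 (Labels Are Unpredictable).** *Let $j_0+B<N$, and let $r$ be computed by a polynomial-size randomized circuit from a $j_0$-history. Let $j$ be independent and uniform in $\{j_0+1,\dots,j_0+B\}$. For large $\lambda$,*
$$\mathbf E\,|L_j(r)-1-V_j(r)|\le15/\sqrt B .$$

*Proof.* Put $c_j=\mathbf E_{x\sim Q_j}[y_j(x)h_r(x)]$. The loss under $Q_j$ with labels $y_j$ is
$$\widetilde L_j=1+V_j(r)-2c_j .$$

First fix $j$. Let $Y$ be an empirical estimate of $L_j(r)$ from $B$ samples. Let $\widetilde Y$ and $\widetilde Y'$ be independent such estimates of $\widetilde L_j$. Each has mean absolute error at most $2/\sqrt B$. Lemma 3(b) gives
$$\mathbf E|Y-\widetilde Y|\le\mathbf E|\widetilde Y'-\widetilde Y|+\mathrm{negl}\le4/\sqrt B+\mathrm{negl}.$$
Hence
$$\mathbf E|L_j(r)-\widetilde L_j|\le8/\sqrt B+\mathrm{negl}.\tag{4}$$

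Next let $\sigma_j\in\{\pm1\}$ be the sign of an empirical estimate of $c_j$ from $B$ fresh samples of $Q_j$. Then $\mathbf E|c_j|\le\mathbf E[\sigma_jc_j]+2/\sqrt B$. Draw a single $x^*\sim Q_N$. Both $r$ and $\sigma_j$ are computed from a $j$-history, so Lemma 3(a) gives
$$\sum_j\mathbf E[\sigma_jc_j]\le\mathbf E\Big[h_r(x^*)\sum_j\sigma_jy_j(x^*)\Big]+\mathrm{negl},\tag{5}$$
where the sums range over the $B$ possible values of $j$.

For $i<j$, consider $\mathbf E[\sigma_i\sigma_j\,y_i(x^*)\,y_j(x^*)]$. By Lemma 3(a), we may replace $x^*$ by a fresh $x\sim Q_j$ at negligible cost. Then $y_i(x)=\mathrm{Dec}_{k_i}(k_{i+1})$ does not depend on the fresh key $K'$. The sign $y_j(x)=\mathrm{Dec}_{k_j}(F_{K'}(j+1))$ has negligible bias over $K'$. So this expectation is negligible.

It follows that $\mathbf E\big(\sum_j\sigma_jy_j(x^*)\big)^2\le B+\mathrm{negl}$. By Cauchy–Schwarz, (5) is at most $\sqrt B+\mathrm{negl}$. The average of $\mathbf E|c_j|$ over $j$ is thus at most $3/\sqrt B+\mathrm{negl}$. Combining this with (4) gives the bound $14/\sqrt B+\mathrm{negl}$. ∎

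### D.5 The Contradiction

Suppose that $(R,M)$ is polynomial-time and benign for $\epsilon=1/2$, with parameter $\theta=1/\mathrm{poly}(\lambda)$. Set
$$B=\lceil120/\theta^2\rceil^2,\qquad S=\lceil6/\theta^2\rceil,\qquad N=SB+2 .$$
Start with $j_0=1$ and a fixed $r_0\in R$ of polynomial length. For $\ell=1,\dots,S$, do the following.

1. Draw $r'\sim M(r_{\ell-1},1/2)$.
2. Draw $j_\ell$ uniformly from $\{j_{\ell-1}+1,\dots,j_{\ell-1}+B\}$.
3. Estimate $V_{j_\ell}(r_{\ell-1})$ and $V_{j_\ell}(r')$ from $B$ samples each. Let $r_\ell$ be the representation with the smaller estimate.

Fix $\ell$, and write $r=r_{\ell-1}$ and $j=j_\ell$. Given the earlier indices, both $r$ and $r'$ are computed in polynomial time from a $j_{\ell-1}$-history. By Lemma 4 and Markov's inequality,
$$|L_j(r)-1-V_j(r)|+|L_j(r')-1-V_j(r')|<\theta/2\tag{6}$$
holds except with probability $60/(\theta\sqrt B)\le\theta/2$.

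The coins of $M$ are independent of the tag, of $j$ and of $r$. Since the algorithm is benign, with probability at least $\theta$ we have either $L_j(r)\le1/2$ or $L_j(r')\le L_j(r)-\theta$. Inequality (6) rules out the first alternative. Hence, with probability at least $\theta/2$,
$$V_j(r')\le V_j(r)-\theta/2 .$$

Choosing by empirical estimates costs at most $1/\sqrt B$ in expectation. Therefore
$$\mathbf E\,V_{j_\ell}(r_\ell)\le\mathbf E\,V_{j_\ell}(r_{\ell-1})-\theta^2/4+\theta^2/120 .$$
By Lemma 3(a), $\mathbf E\,V_{j_\ell}(r_{\ell-1})\le\mathbf E\,V_{j_{\ell-1}}(r_{\ell-1})+\mathrm{negl}$.

For large $\lambda$, the quantity $\mathbf E\,V_{j_\ell}(r_\ell)$ thus falls by at least $\theta^2/5$ at each of the $S$ stages. The total decrease exceeds $1$, although the quantity lies in $[0,1]$. This contradiction proves Theorem 3. ∎
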